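# Commitments with a Way Out: How to Pick a Winning Portfolio under Any Packing Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a trader who chooses among $n$ options with unpredictable dividends. The sets that she may hold at one time form an arbitrary downward-closed family of sets of size at most $k$. Dividends are additive and are fixed in advance by an adversary. The trader sees the current dividends before trading, pays for every purchase, and may abandon an option without a refund.

Awerbuch, Azar, Fiat and Leighton showed how to pick a single winner at the loss of a factor $\Theta(\log n)$. Applied to a general family, their method loses $O(k\log n)$. If options cannot be abandoned, a polynomial loss is known to be unavoidable. We show that the right to abandon makes the loss polylogarithmic for every family. Suppose that the trader is told that some feasible set of price at most $B$ will pay at least $D$. Then, without ever spending more than $B$, she can collect $\Omega(\epsilon D/\rho)$ with probability $1-\epsilon$, where
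$$\rho=\Big(1+\frac{\log k}{(\log\log n)^2}\Big)\log n .$$
For constant $\epsilon$, this is optimal in the worst case for all $n$ and $k$. No bound on running time is claimed for this result.

When the objective is income minus spending and prices are equal, we also determine the worst-case trade-off between the competitive ratio (up to order $\sqrt n$) and the price advantage that the on-line trader needs. The trade-off is tight up to constant factors in each quantity. Finally, we show that no polylogarithmic guarantee holds for general families if additive dividends are replaced by coverage functions.

## 1 Introduction

We consider decisions that must be paid for before their value is known, in an environment where past performance says nothing about the future. Awerbuch, Azar, Fiat and Leighton [AAFL96] discovered that such decisions can be made remarkably well. If one of $n$ options is going to pay $D$, then a single well-timed commitment collects $\Omega(\epsilon D/\log n)$ with probability $1-\epsilon$. They extended the method to a decision-maker who may own any $k$ options.

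Often, however, some options cannot be held together. We ask whether winners can still be picked when these restrictions are arbitrary. The answer is yes, provided that a commitment can be written off. We begin with a scheduling example and then state the general problem.

### 1.1 Scheduling Jobs that Conflict

Suppose that Carol has an unlimited supply of background jobs and $n$ possible *placements* for running them. A placement might consist of several workstations, the links between them, and a software license. Placements compete for equipment, bandwidth and power, so only certain sets of them can be open together. Carol knows which sets these are, and any subset of an allowed set is allowed.

An adversary decides which placements are available at each step. A job needs $d$ available steps on one placement, and it is killed if the placement is closed first. Carol would like to follow the idle capacity around the network. The difficulty is that opening one promising placement may force her to close hundreds of others.

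Our results give a guarantee that does not depend on the structure of the conflicts. Consider any clairvoyant scheduler that obtains, on average, at least $cd\log^3 n$ available steps each time it opens a placement, for a suitable constant $c$. Carol completes in expectation an $\Omega(\log\log n/\log n)$ fraction of that scheduler's work, less at most one job.

### 1.2 The General Problem

There is a set $V$ of at most $n$ *options* and a known family $\mathcal F$ of subsets of $V$, called *portfolios*. The family contains all singletons and is closed under taking subsets. Every portfolio has at most $k\le n$ options. Option $e$ has a price $c_e>0$.

At step $t$, the dividends $g_t(e)\ge0$ are revealed. Carol then chooses a portfolio $S_t$, collects $g_t(S_t)=\sum_{e\in S_t}g_t(e)$, and pays $c(S_t\setminus S_{t-1})$. Initially $S_0=\emptyset$. Thus dropping an option yields nothing, and taking it up again costs the full price. The dividend sequence has unknown finite length and is fixed before Carol tosses any coins.

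We write $G$ for her total income and $C$ for her total spending. We assume $n\ge16$, and $\log$ is to base 2. Computation is unrestricted except in Section 5.1.

#### 1.2.1 Trading on a Fixed Budget

Suppose that Carol may never spend more than $B$, and that she knows that some portfolio of price at most $B$ will pay at least $D$ in total. She could regard each portfolio as one option and apply [AAFL96]. This loses a factor of $\log|\mathcal F|$, which can be of order $k\log n$. Define
$$\rho(n,k)=\Big(1+\frac{\log k}{(\log\log n)^2}\Big)\log n .$$

We show that, for every family and all prices, Carol can collect $\Omega(\epsilon D/\rho(n,k))$ with probability at least $1-\epsilon$ (Theorem 3.2). For every $n$ and $k$, there is a family on which no trader collects more than $O(D/\rho(n,k))$ in expectation (Theorem 4.4). In terms of $n$ alone, the worst-case loss is therefore
$$\Theta\big((\log n/\log\log n)^2\big).$$

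The right to drop options is essential. Without it, the problem contains on-line independent set in a known graph, for which Bartal, Fiat and Leonardi [BFL96] proved a randomized lower bound of $n^{\Omega(1)}$.

#### 1.2.2 Trading for Profit

Now suppose that there is no budget and no advance information about the dividends. We call Carol's algorithm *$(\alpha,\beta)$-competitive* if
$$\mathrm{Ex}[G-C]\ \ge\ \frac{G^*-\alpha C^*}{\beta}-c_0$$
for every dividend sequence and every off-line strategy, where $G^*$ and $C^*$ are the income and spending of that strategy. The constant $c_0$ may not depend on the sequence. In other words, Carol earns a $1/\beta$ share of the profit of a clairvoyant trader who pays $\alpha$ times her prices. The clairvoyant trader may change portfolios as often as it likes.

Let $K=\max_{S\in\mathcal F}c(S)/\min_e c_e$, which is at most $k$ when prices are equal. For an integer $q\ge2$, let $u(K,q)$ be the least positive integer $u$ with $\binom{u+q}{q}\ge K$, and let
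$$A(n,K,q)=\Big(1+\frac{u(K,q)}{\log q}\Big)\log n .$$

For every $q\le n$, we give an $(O(A),O(q))$-competitive algorithm (Theorem 2.6). For equal prices and $q\le\sqrt n$, the two parameters cannot both be improved by more than a constant factor (Theorem 4.3). For the worst family on $n$ equally priced options, this has the following consequences.

- If $\alpha$ may be polylogarithmic, the best $\beta$ is $\Theta(\log n/\log\log n)$. It is attained with $\alpha=O(\log^3n)$.
- A constant $\beta$ requires $\alpha=n^{\Omega(1)}$.
- If $\alpha$ must be $O(\log n)$, the best $\beta$ is $2^{\Theta(\sqrt{\log n})}$.

### 1.3 Coverage Dividends

In the on-line set cover problem of [AAFL96], a customer pays once if the trader holds any option on the customer's list. Polylogarithmic ratios are possible there when the constraint limits only the number of options. Our results give polylogarithmic ratios for all constraints when dividends are additive.

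These two facts have no common generalization. For coverage dividends and general families, the loss can be $(\log n)^{\Omega(\log\log n/\log\log\log n)}$ (Theorem 4.5). The hard instance comes from two-server private information retrieval.

### 1.4 Additional Previous Work

The closest successors of [AAFL96] treat irrevocable choices under particular constraints. Buchbinder, Naor, Ravi and Singh [BNRS12] handle a matroid constraint with weighted rank rewards. Kesselheim, Molinaro, Patton and Singla [KMPS25] handle coverage under a budget. Rubinstein [Rub16] obtains polylogarithmic ratios for all downward-closed families, assuming independent values or random arrival order.

Learning with switching costs is studied in [BB00, KV05, AT18]. These methods may replace the whole portfolio at each switch, and the guarantees that they give here lose a factor polynomial in $k$. Costs for changing individual elements appear in multistage optimization [GTW14] and in work on competitive recourse [BBLS23, BNW25], where the rounding is tailored to the constraint. Feldman, Kehne, Levin and Sarkar [FKLS26] develop contention resolution as a tool for low-recourse rounding of packing problems. Bampis et al. [BEST19] allow arbitrary families, but they award a bonus for stability, so their ratios do not bound profit. We know of no earlier polylogarithmic guarantee for either of our problems on general families.

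We borrow several ideas. Lemma 2.1 is a standard analysis of multiplicative updates with entropic projection [HW01, KWK10, BCNS12]. Lemma 2.2 is the binomial transform of Bentley and Saxe [BS80]. Letting the probability of a commitment grow exponentially with past dividends is the central idea of [AAFL96].

Our main lower bound divides the past by age, in the spirit of Fredman and Saks [FS89]. It also hides the future in a polynomial. Hoppenworth, Long, Mahabadi and Tarnawski [HLMT26] earlier used a hidden polynomial to prove a lower bound for on-line directed Steiner network. The encoding in Section 4.3 is that of Dvir and Gopi [DG16], in a form close to [LVW17].

### 1.5 Outline of the Paper

Section 2 gives the algorithm for trading for profit. Section 3 turns it into an algorithm that respects a fixed budget and succeeds with high probability. The lower bounds appear in Section 4. Section 5 covers running time, trading without seeing the current dividends, and unknown $D$.

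## 2 Picking Winning Portfolios Repeatedly

The algorithm has three parts. It keeps a fractional portfolio $x$ that tracks the off-line trader. It keeps a few random portfolios, sampled from $x$ at different times, and Carol confines herself to one of them. Finally, it buys an option from that portfolio only with a probability that the option's past dividends can pay for.

Fix positive integers $a,b,J$ such that $N=\binom{a+b}{b}$ satisfies $N^J\ge K$. Let
$$\delta=1/n^2,\qquad \pi=\frac1{1+Jb+J2^J},\qquad c_{\min}=\min_ec_e .$$

We describe the algorithm in continuous time, with the dividends of step $t$ paid at a constant rate over $(t-1,t]$. Simultaneous events are processed one after another. Once Carol has seen $g_t$, she simulates this interval and lets $S_t$ be the simulated holdings at a uniformly random instant of it. This preserves expected income and does not increase spending.

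### 2.1 The Fractional Portfolio

Let $Q$ be the set of points in the convex hull of $\mathcal F$ whose coordinates are all at least $\delta$. The vector $x\in Q$ starts at $(\delta,\ldots,\delta)$. From time to time an option $e$ is *boosted*. This means that we double $x_e$, obtaining a vector $\tilde x$, and then replace $x$ by the point $y\in Q$ that minimizes
$$\Delta(y,\tilde x)=\sum_e c_e\Big(y_e\ln\frac{y_e}{\tilde x_e}-y_e+\tilde x_e\Big).$$
Section 2.3 specifies when boosts occur.

Fix an off-line strategy. Let $X$ be the sum of $c_ex_e$ over all boosts, where $e$ is the boosted option and $x_e$ is its value just before the boost. Let $Y$ be the sum of $c_e$ over those boosts at which the off-line strategy holds the boosted option.

**Lemma 2.1** *The projection never increases a coordinate, and*
$$X\ge\frac{\ln2}{2}\,(Y-2C^*\log n).$$

**Proof:** If the projection $y$ had $y_e>\tilde x_e$, then lowering $y_e$ to $\tilde x_e$ would keep $y$ in $Q$ and reduce $\Delta$. This proves the first claim.

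Let $s_e=\delta+\frac12$ if the off-line strategy currently holds $e$, and $s_e=\delta$ otherwise. Since $2\delta n\le1$ and singletons are portfolios, $s\in Q$. Define
$$\Phi=\sum_ec_e\big(x_e+s_e\ln(1/x_e)\big).$$
This differs from $\Delta(s,x)$ by a function of $s$ alone. First-order optimality of the projection gives $\Delta(s,y)+\Delta(y,\tilde x)\le\Delta(s,\tilde x)$. Hence projecting does not increase $\Phi$.

Doubling $x_e$ changes $\Phi$ by $c_e(x_e-s_e\ln2)$. An off-line purchase of $e$ raises $\Phi$ by at most $\frac12c_e\ln(1/\delta)=c_e\ln n$, and dropping an option does not raise it. The total change in $\Phi$ is therefore at most $X-\frac{\ln 2}{2}Y+C^*\ln n$.

This change is nonnegative. Indeed, at the end we have $s_e\ge\delta$ and $x_e\le1$, and $x_e+\delta\ln(1/x_e)$ is minimized at the initial value $x_e=\delta$. □

### 2.2 Lanes and Samples

A *sample* is a random portfolio that contains each option $e$ with probability equal to the current $x_e$. Samples exist because $x$ lies in the convex hull of $\mathcal F$. A sample becomes outdated as $x$ changes, but replacing it may force Carol to buy everything again. The following lemma balances the number of samples that we keep against the number of replacements.

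**Lemma 2.2** ([BS80]) *Suppose that $\binom{a+b}{b}-1$ samples arrive one at a time. There is a rule that, at each arrival, discards some stored samples and stores the new one, with the following properties. At most $b$ samples are stored at once. A token that starts on any sample, and jumps to the arriving sample whenever its own is discarded, visits at most $a$ samples.*

**Proof:** If $a=0$ or $b=0$, there are no arrivals. Otherwise, use the rule for $(a-1,b)$ on the first $\binom{a+b-1}{b}-1$ arrivals. At the next arrival, discard everything and keep the new sample permanently. Use the rule for $(a,b-1)$ on the remaining $\binom{a+b-1}{b-1}-1$ arrivals. □

Samples are stored in *lanes*, one sample per lane. For each level $i=1,\ldots,J$ there are $b$ *light* lanes and one *heavy* lane. There is also a *buffer* lane at level 0. At the start, Carol picks one lane, and she stays with it. She picks the buffer and each light lane with probability $\pi$, and each heavy lane with probability $2^J\pi$.

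Every option is assigned to one lane at any time. Initially the light lanes are empty, each heavy lane receives a sample, and all options are assigned to the heavy lane of level $J$.

The buffer works differently from the other lanes. It stores a uniformly random point of $[0,1)$. An option $e$ that enters the buffer is given the next unused subinterval of length $x_e$. We say that the buffer's sample contains $e$ if the point lies in the current subinterval of $e$. This sample has at most one option, so it is a portfolio.

Options move between lanes according to two rules.

**After a boost.** A heavy lane is *fresh* for $e$ if $e$ has been boosted at most $J$ times since the lane's sample was drawn. Right after a boost, $e$ moves to the highest heavy lane that is fresh for it. This counts as a move even if $e$ was already there. If no heavy lane is fresh, $e$ moves to the buffer. If its subinterval does not fit, a *tick* occurs immediately.

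**At a tick.** Ticks are numbered $1,2,\ldots$. The *order* of tick $\tau$ is the largest $i\le J$ such that $N^i$ divides $\tau$. At a tick of order $i$, we discard the samples in all lanes of level at most $i$. The buffer is cleared and gets a new point, and the heavy lanes of level at most $i$ get new samples. Then there are two cases.

- If $i<J$, a new sample is stored in a light lane of level $i+1$ by the rule of Lemma 2.2, which may discard other light samples of that level. Every option whose sample has been discarded moves to this new sample.
- If $i=J$, every option moves to the heavy lane of level $J$. We call this a *restart*.

The light lanes of each level receive $N-1$ samples before they are all emptied, so Lemma 2.2 applies. Moves other than restarts are called *ordinary*.

The boosts will depend only on the dividends. Hence the ticks and the moves are not random. Let $p_e$ be the probability that Carol's lane is the lane of $e$ and that its sample contains $e$. This number is constant between moves of $e$, and
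$$p_e\ge\pi x_e. \tag{1}$$
For the buffer or a light lane, (1) holds because $x_e$ has not increased since $e$ arrived. For a heavy lane, $x_e$ has grown by a factor of at most $2^J$ since the sample was drawn, and the lane's larger probability makes up for this.

Without heavy lanes, one boost could cause about $aJ$ moves. The next lemma shows that they save a factor of $J$.

**Lemma 2.3** *In any time interval in which $e$ is boosted $m$ times, it makes at most $m+a(2m+J+1)$ ordinary moves.*

**Proof:** There are $m$ moves that directly follow boosts. All other ordinary moves lead into light lanes. A *visit* to level $i$ is a maximal period that $e$ spends in the light lanes of level $i$. By Lemma 2.2, each visit accounts for at most $a$ moves.

A visit to level $i$ ends with a boost of $e$ or with a tick of order at least $i$. At most $m$ visits end with boosts in the interval.

Suppose that a visit to level $i$ ends with a tick. This tick renews the heavy lane of level $i$. It also sends $e$ to a higher level or to the heavy lane of level $J$. Ticks never move an option downward, and they never move it from a heavy lane to a light lane of the same level. So another visit to level $i$ can begin only after a boost sends $e$ below level $i$. At that boost, the heavy lane of level $i$ is not fresh for $e$. Thus $e$ has been boosted more than $J$ times since the tick.

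It follows that, for each level, at most $1+m/J$ visits end with ticks in the interval. Allowing for one unfinished visit, at most $m+J(1+m/J)+1=2m+J+1$ visits meet the interval. □

### 2.3 Deciding What to Buy

Each option has an *exposure* $z_e\le x_e$, initially $\delta$, and a counter, initially 0. They change as follows.

1. While $z_e<x_e$, a dividend $dg$ from $e$ raises the exposure by $dz_e=z_e\,dg/(8c_e)$.
2. While $z_e=x_e$, dividends from $e$ are added to the counter. When the counter reaches $8ac_e$, it is reset and $e$ is boosted.
3. If a projection takes $x_e$ below $z_e$, then $z_e$ is lowered to $x_e$.
4. Every ordinary move of $e$ halves $z_e$.

At the start, and at every move of $e$, we draw a new independent $U_e$ uniformly from $[0,1]$. Carol holds $e$ exactly when her lane is the lane of $e$, its sample contains $e$, and $U_ep_e\le\pi z_e$.

Her holdings lie inside one sample, so they form a portfolio. By (1), she holds $e$ with probability exactly $\pi z_e$. Her expected income is therefore $\pi\Gamma$, where
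$$\Gamma=\sum_e\int z_e\,dg(e).$$
Each boost of $e$ is preceded by dividends of $8ac_e$ paid while $z_e=x_e$, and $x_e$ does not increase between boosts of $e$. Thus
$$\Gamma\ge8aX. \tag{2}$$

**Lemma 2.4** *Carol's expected spending is at most $\pi\big(\Gamma/2+2\delta c(V)\big)$.*

**Proof:** Purchases occur on four kinds of occasion. Those at the start cost $\pi\delta c(V)$ in expectation. Those caused by growth of an exposure cost $\pi c_e\,dz_e$, which by rule 1 totals at most $\pi\Gamma/8$.

After an ordinary move, Carol may have to buy $e$ again. The expected cost is at most $\pi c_e$ times the new exposure, and the new exposure equals the amount just lost by halving. The total amount lost is at most the initial exposure plus the total growth. So these purchases cost at most $\pi(\delta c(V)+\Gamma/8)$.

Finally, a restart costs at most $\pi\sum_ec_ex_e\le\pi Kc_{\min}$. Each tick is caused by requests for subintervals of total length more than 1. Each request follows a boost, and its length is at most twice the value of $x_e$ before that boost. Hence there are at most $2X/c_{\min}$ ticks. Since $N^J\ge K$, there are at most $2X/(Kc_{\min})$ restarts. By (2), they cost at most $2\pi X\le\pi\Gamma/4$ in all. □

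**Lemma 2.5** *In any time interval in which $e$ is boosted $m$ times, it pays at most $32ac_e(m+J+1)$.*

**Proof:** The dividends that go to the counter total at most $8ac_e(m+1)$.

To bound the others, extend the interval back to the last moment at which the counter became full, or to time 0 if there is none. At that moment $z_e=x_e$. The extended interval has at most $m+1$ boosts of $e$.

The quantity $\ln(x_e/z_e)$ is nonnegative. It rises only at boosts and ordinary moves of $e$, by at most $\ln2$ each time. It falls by $dg/(8c_e)$ whenever rule 1 applies. By Lemma 2.3, the dividends handled by rule 1 total at most
$$8c_e\ln2\cdot\Big(2(m+1)+a\big(2(m+1)+J+1\big)\Big).$$
The two bounds add up to at most $8ac_e\big((1+4\ln2)(m+1)+(J+1)\ln2\big)\le32ac_e(m+J+1)$. □

To choose the parameters, we use the function
$$h(y,z)=y\ln(1+z/y)+z\ln(1+y/z).$$
It is increasing in both arguments, and $h(\lambda y,\lambda z)=\lambda h(y,z)$. For positive integers $y,z$, the usual estimates for binomial coefficients give
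$$\tfrac12h(y,z)\le\ln\binom{y+z}{z}\le h(y,z). \tag{3}$$

**Theorem 2.6** *For every downward-closed family, all prices, and every integer $2\le q\le n$, there is an $(\alpha,\beta)$-competitive algorithm for additive dividends with*
$$\alpha=O(A(n,K,q)),\qquad\beta=O(q),\qquad c_0=c(V)/n^2 .$$

**Proof:** Apply Lemma 2.5 to each maximal interval in which the off-line strategy holds an option. Summing gives $G^*\le32a\big(Y+(J+1)C^*\big)$. Together with Lemma 2.1 and (2), this yields
$$\Gamma\ge\frac{\ln2}{8}(G^*-\alpha C^*),\qquad\text{where }\alpha=32a(2\log n+J+1).$$
By Lemma 2.4, the expected profit is at least $\pi\Gamma/2-c(V)/n^2$. Since $\Gamma\ge0$, the algorithm is $(\alpha,\beta)$-competitive with $\beta=24/\pi$.

Now let $u=u(K,q)$ and choose
$$J=\lceil\tfrac12\log q\rceil,\qquad a=\lceil2u/J\rceil,\qquad b=\lceil2q/J\rceil .$$
By (3), $J\ln N\ge\frac J2h(a,b)\ge h(u,q)\ge\ln K$, as required. With these values, $\alpha=O((1+u/\log q)\log n)$ and $\beta=24(1+Jb+J2^J)=O(q)$. □

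**Remark 2.7** Since $(u/q)^q\le\binom{u+q}{q}\le(u+1)^q$, we have $K^{1/q}-1\le u(K,q)\le\lceil qK^{1/q}\rceil$. For equal prices, the choice $q=\lceil\log n/\log\log n\rceil$ therefore gives $\alpha=O(\log^3n)$.

## 3 Picking a Winning Portfolio on a Fixed Budget

The algorithm of Section 2 controls income and spending only in expectation. Carol now needs to stay within her budget on every run, and to do well on almost every run. She will simulate that algorithm, divide its activity into groups that she can afford, and carry out one randomly chosen group.

In the next lemma, $\alpha$ and $\beta$ are the parameters supplied by Theorem 2.6. They do not change when all prices are multiplied by the same number.

**Lemma 3.1** *Let $B,D>0$ and $0<\epsilon<1$ be given, and suppose that every price is at most $B$. There is an algorithm that never spends more than $B$ and has the following property. If some off-line strategy spends at most $2B$ and collects at least $D$, then with probability at least $1-\epsilon$ the algorithm collects at least*
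$$\frac{\epsilon D}{32(2\alpha+\beta)} .$$

**Proof:** Let $\eta=\epsilon/8$ and $\mu=1/(2\eta)$. Rescale the dividends so that $D=(2\alpha+\beta)B/\eta$. The target is now $B/4$.

The simulated trader runs the algorithm of Theorem 2.6 for the prices $c/\eta$. Let $G(t)$ be its expected income in the first $t$ steps, and let $C(t)$ be its expected spending at the true prices $c$. Apply Theorem 2.6 to the first $t$ steps, against the strategy that buys nothing. Since $c(V)/n^2\le B/4$, we get
$$C(t)\le\eta G(t)+B/4. \tag{4}$$
Apply it also to the whole sequence, of length $T$, against the promised strategy. This gives
$$G(T)\ge\frac{D-2\alpha B/\eta}{\beta}-\frac{B}{4\eta}\ge\mu B. \tag{5}$$

Whenever the simulated trader buys $e$, cut the dividends that it collects until it drops $e$ into consecutive *jobs* of size $c_e$. The last job may remain unfinished. A job starts in the step in which it receives its first dividend.

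We place the jobs in groups as they start. A job of size at least $B/2$ forms a closed group by itself. A smaller job joins the single open group, which is created if necessary and is closed when its total size reaches $B/2$. Every group has size at most $B$. A group *wins* when its finished jobs have total size at least $B/4$.

Let $W(t)$ be the expected number of groups created in the first $t$ steps. Let $L(t)$ be the expected number of these that never win. Every collected dividend belongs to a job, so $W(t)\ge G(t)/B$.

At any time, each purchase accounts for at most one unfinished job. The unfinished jobs therefore have total size at most the spending so far. A closed group that has not yet won contains unfinished jobs of total size more than $B/4$. Counting the open group as well and using (4),
$$L(t)\le1+\frac{4C(t)}{B}\le2+4\eta W(t). \tag{6}$$

Carol can compute $W(t)$ from the dividends seen so far. She draws $\theta$ uniformly from $(0,\mu]$ and waits for the first step $t$ with $W(t)\ge\theta$. By (5), this step arrives. She then draws the simulated trader's coins, weighting each outcome by the number of groups that it creates at step $t$. She selects one of these groups uniformly and continues the simulation.

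From then on, she holds an option exactly while a job of the selected group is in progress on it. Her holdings are a subset of the simulated holdings, so they are feasible. She makes at most one purchase per job, so she spends at most $B$. If the group wins, she collects at least $B/4$.

Given that she starts at step $t$, her failure probability is at most
$$\frac{L(t)-L(t-1)}{W(t)-W(t-1)} .$$
Let $t^*$ be the first step with $W(t^*)\ge\mu$, and write $\mu=(1-\phi)W(t^*-1)+\phi W(t^*)$. Summing over $t$ and applying (6), her failure probability is at most
$$\frac{(1-\phi)L(t^*-1)+\phi L(t^*)}{\mu}\le\frac{2+4\eta\mu}{\mu}=\epsilon .\qquad\Box$$

**Theorem 3.2** *Consider any downward-closed family, any prices, and additive dividends. Given $B$, $D$ and $\epsilon$, Carol can trade so that she never spends more than $B$ and so that the following holds. If some portfolio of price at most $B$ pays at least $D$, then she collects $\Omega(\epsilon D/\rho(n,k))$ with probability at least $1-\epsilon$. When prices are equal, it is enough that some off-line strategy spends at most $B$ and collects at least $D$.*

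**Proof:** Delete all options and portfolios of price more than $B$. If the prices are not equal, raise every price below $B/k$ to $B/k$. In either case, every price is at most $B$, we have $K\le2k$, and the promised strategy spends at most $2B$. By Lemma 3.1, it remains to choose $q$ so that $\alpha+\beta=O(\rho)$.

Let $\ell=\lceil\log 2k\rceil$, $q=\lceil\ell\sqrt{\log n}\,\rceil$ and $u_0=\lceil2\ell/\log\log n\rceil$. Then $2\le q\le n$ and $u_0\le\ell$. Therefore
$$\binom{u_0+q}{q}\ge(q/u_0)^{u_0}\ge(\log n)^{u_0/2}\ge2k,$$
which shows that $u(K,q)\le u_0$. Since $\log q\ge\frac12\log\log n$, we obtain $A(n,K,q)=O(\rho)$. Also $q=O(\ell\log n/(\log\log n)^2)=O(\rho)$. □

## 4 Lower Bounds

Every construction below uses equal prices. The value of the common price is immaterial, because the dividends can be rescaled. The dividend sequences are random and independent of the trader's coins, so it suffices to analyze deterministic traders. They consist of independent rounds, and taking many rounds eliminates the additive constant $c_0$.

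### 4.1 One Option at a Time

We first record a variant of the halving adversary of [AAFL96].

**Lemma 4.1** *Let $P=\lfloor\frac12\log n\rfloor$. There is a family with $k=1$ on which every $(\alpha,\beta)$-competitive algorithm with $\beta<\sqrt n/2$ has $\alpha>P/4$. There is also a random sequence in which some option always pays $P$, but a trader limited to one purchase collects at most 2 in expectation.*

**Proof:** The options are the binary strings of length $2P$, each of price 2. A round has $P$ steps and a uniformly random secret string. At its $j$th step, the options that agree with the secret in the first $P+j$ bits pay 1.

An option bought during a round pays at most $1+\frac12+\frac14+\cdots\le2$ in expectation during the rest of that round. This proves the second claim.

An option carried into a round pays at most $2^{-P}$ in expectation during it. The trader's expected profit per round is therefore at most $2^{-P}$. If $\alpha\le P/4$, then buying the secret string gives $G^*-\alpha C^*\ge P/2\ge1$ per round. Hence $\beta\ge2^P\ge\sqrt n/2$. □

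### 4.2 General Families

We next build a family in which correcting any one mistaken guess forces the trader to give up almost everything that she owns.

Fix integers $M\ge1$ and $P,F\ge2$. Let $w=MF$, and let $p\ge\max(F^P,w)$ be a prime. A *name* is a string of $P$ digits in base $F$, which we also regard as an element of $\mathbb Z_p$. A *plan* is a sequence $y=(y_1,\ldots,y_M)$ of names. It defines the polynomial $f_y(i)=\sum_sy_si^{s-1}$ over $\mathbb Z_p$.

An option is a quadruple consisting of a *block* $s\in\{1,\ldots,M\}$, a name, a position $i\in\{0,\ldots,w-1\}$, and an element of $\mathbb Z_p$. The portfolio of plan $y$ is
$$\{(s,\,y_s,\,i,\,f_y(i)):1\le s\le M,\ 0\le i<w\}.$$
The family consists of these portfolios and their subsets. Distinct plans have polynomials that agree in fewer than $M$ positions. Their portfolios therefore share at most a $1/F$ fraction of their options in each block.

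Each round has a uniformly random secret plan $\sigma$ and consists of $P$ passes of $M$ steps. At step $s$ of pass $j$, the $j$th digit of $\sigma_s$ is announced. From then until the next announcement for block $s$, the *paying* options of that block are those whose name agrees with $\sigma_s$ in the first $j$ digits. A block pays nothing before its first announcement.

The *age* of a block is 1 at the step of its latest announcement, and it grows by 1 per step. A paying option in a block of age $r$ pays $1/(wr)$. Let $H=1+\frac12+\cdots+\frac1M$. The portfolio of $\sigma$ has $Mw$ options. It collects $H$ at each step after the first pass, and so at least $PMH/2$ in the round.

Let $\psi(\lambda)=-\ln(1-\exp(-\lambda))$.

**Lemma 4.2** *For every $\lambda>0$, if each purchase is charged $\lambda/w$, then the expected profit of any on-line trader in the first $T$ steps is at most $\big(2\psi(\lambda)+2H/F\big)T$.*

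**Proof:** Associate with each step a plan whose portfolio contains the trader's holdings. Keep the previous plan whenever possible, and otherwise take the lexicographically first. An *epoch* is a maximal run of steps with the same plan. We divide the income of each epoch into three parts.

The first part comes from blocks whose latest announcement was made after the first step of the epoch. Such a block pays the trader only if the announced digit agreed with the plan of the step before the announcement. The digit is independent of that plan, so this has probability $1/F$. The first part is therefore at most $H/F$ per step in expectation.

The second part comes from options that also belong to the portfolio of the previous epoch's plan. It is at most $H/F$ per step.

The remaining income comes from options that were bought during the epoch. Let the epoch have length $\tau$, and consider the block that has age $r$ at its first step. The plan has $w$ options in this block. Each contributes at most $v_r/w$ to the third part, where
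$$v_r=\sum_{j=r}^{r+\tau-1}\frac1j\le\ln\frac{r+\tau-1/2}{r-1/2}\le\ln\Big(1+\frac{2\tau}{r}\Big).$$
At most $2\tau/(\exp(v)-1)$ values of $r$ have $v_r>v$. Hence the third part, less the charges for the epoch's purchases, is at most
$$\sum_r\max(v_r-\lambda,0)\le\int_\lambda^\infty\frac{2\tau\,dv}{\exp(v)-1}=2\tau\psi(\lambda).$$
Summing over the epochs proves the lemma. □

Given $F$ with $F^{20}\le k\le n$, we use the parameters
$$M=\lceil k^{1/20}\rceil,\qquad P=\Big\lfloor\frac{\log n}{4\log F}\Big\rfloor\ge5 .$$
Portfolios then have size at most $M^2F\le4k^{3/20}\le k$. Both $F^P$ and $w$ are at most $n^{1/4}$, so we can take $p\le2n^{1/4}$. The number of options is $MwF^Pp\le8n^{13/20}\le n$. Moreover,
$$H\ge\frac{\ln k}{20},\qquad P\ge\frac{\log n}{5\log F}. \tag{7}$$

**Theorem 4.3** *There is a constant $\kappa$ such that the following holds for all $k\le n$ and all integers $2\le q\le\sqrt n$. On some family with at most $n$ equally priced options and portfolios of size at most $k$, no algorithm is $(A(n,k,q)/\kappa,\ q/\kappa)$-competitive.*

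**Proof:** Let $\kappa=4000$, $u=u(k,q)$, $\alpha=A(n,k,q)/\kappa$ and $\beta=q/\kappa$. A single option that pays forever rules out $\beta<1$, so assume $q\ge\kappa$. If $u\le40\log q$, then $\alpha\le41(\log n)/\kappa$, and Lemma 4.1 applies.

Otherwise, the minimality of $u$ gives
$$k>\binom{u-1+q}{q}\ge(q/40)^{40}\ge q^{20},$$
so we may use the construction with $F=q$. Suppose that an $(\alpha,\beta)$-competitive algorithm exists, and set the price to $\lambda/w$. In each round, the off-line trader collects at least $PMH/2$ and spends at most $\lambda M$. Over many rounds, Lemma 4.2 gives
$$\frac1\beta\Big(\frac H2-\frac{\alpha\lambda}{P}\Big)\le2\psi(\lambda)+\frac{2H}{F}.$$
Since $\beta\le F/8$, it follows that $H\le\alpha'\lambda+\beta'\psi(\lambda)$, where $\alpha'=4\alpha/P$ and $\beta'=8\beta$. Taking $\lambda=\ln(1+\beta'/\alpha')$, we obtain
$$H\le h(\alpha',\beta').$$

In the present case $A(n,k,q)\le2u\log n/\log q$. By (7), $\alpha'\le40u/\kappa$. Also $\beta'\le40q/\kappa$. Using (7) and (3),
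$$\frac{\ln k}{20}\le H\le\frac{40}{\kappa}h(u,q)\le\frac{80}{\kappa}h(u-1,q)\le\frac{160}{\kappa}\ln k,$$
which is a contradiction. □

**Theorem 4.4** *For all $k\le n$, there are a family with at most $n$ options of unit price and portfolios of size at most $k$, numbers $B$ and $D$, and a random dividend sequence with the following properties. Some portfolio of price at most $B$ always pays at least $D$. Every on-line trader with budget $B$ collects $O(D/\rho(n,k))$ in expectation.*

**Proof:** If $\log k\le100(\log\log n)^2$, then $\rho=O(\log n)$ and Lemma 4.1 suffices. Otherwise, $F=\lceil\log^2n\rceil$ satisfies $F^{20}\le k$. Use one round of the construction, with $B=Mw$ and $D=PMH/2$.

Apply Lemma 4.2 with $\lambda=\ln(P+1)$, so that $\psi(\lambda)\le1/P$. The trader makes at most $Mw$ purchases, and $PH\le F$. Her expected income is therefore at most
$$\lambda M+PM\Big(\frac2P+\frac{2H}{F}\Big)\le M\big(\ln(P+1)+4\big)=O(M\log\log n).$$
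By (7), $D=\Omega(M\log n\log k/\log\log n)$. The ratio of the two is $\Omega(\rho)$. □

### 4.3 Coverage Dividends

Suppose now that a set of customers arrives at each step. Each customer has a list of options and pays 1 if Carol holds at least one of them.

We use Grolmusz's matching vector families [Gro00], in the form used in [Efr12, DG16]. For every large $m$, there are vectors $u_1,v_1,\ldots,u_m,v_m$ over $\mathbb Z_6$, of dimension $\exp(O(\sqrt{\log m\log\log m}))$, such that $\langle u_i,v_i\rangle=0$ and $\langle u_i,v_j\rangle\in\{1,3,4\}$ for $i\ne j$.

Replace $u_i$ by $(-u_i,1)$ and $v_i$ by $(v_i,1)$, and let $\ell$ be the new dimension. Now $\langle u_i,v_i\rangle=1$, while for $i\ne j$ the product $\langle u_i,v_j\rangle$ is divisible by 2 or by 3.

**Theorem 4.5** *For infinitely many $n$, there are a downward-closed family on $n$ options of unit price and a number $R=(\log n)^{\Omega(\log\log n/\log\log\log n)}$ for which the following hold under coverage dividends. Every $(\alpha,\beta)$-competitive algorithm has $\alpha+2\beta\ge R$. For a suitable fixed budget, every on-line trader loses a factor of at least $R/3$ in expectation, even if $D$ is known.*

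**Proof:** Let $R=2^r$ and $m=R^2$, and index the vectors by pairs in $\{1,\ldots,R\}^2$. A plan is a sequence $y\in\{1,\ldots,R\}^R$. It selects the indices $I_y=\{(j,y_j):1\le j\le R\}$. Define $f_y:\mathbb Z_2^\ell\to\mathbb Z_3^\ell$ by
$$f_y(z)=\sum_{i\in I_y}(-1)^{\langle u_i,z\rangle}u_i .$$
For every index $i$ and every $z$, we have, modulo 3,
$$\langle f_y(z)-f_y(z+v_i),\,v_i\rangle=\sum_{i'\in I_y}(-1)^{\langle u_{i'},z\rangle}\big(1-(-1)^{\langle u_{i'},v_i\rangle}\big)\langle u_{i'},v_i\rangle. \tag{8}$$
Every term with $i'\ne i$ vanishes, and the term with $i'=i$ is $\pm2$. So (8) is nonzero exactly when $i\in I_y$.

An option is a tuple $(z_1,a_1,\ldots,z_r,a_r)$ with $z_l\in\mathbb Z_2^\ell$ and $a_l\in\mathbb Z_3^\ell$. The portfolio of $y$ consists of the $k=2^{\ell r}$ options with $a_l=f_y(z_l)$ for all $l$. The family consists of these portfolios and their subsets. There are $n=6^{\ell r}$ options, so $\log\log n=O(\sqrt{\log R\log\log R})$. This gives the stated bound on $R$.

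A round has $R$ steps and a uniformly random secret plan $\sigma$. At step $j$, let $i=(j,\sigma_j)$. Put two options in the same class if, for every $l$, they have the same set $\{z_l,z_l+v_i\}$ and the same value of $\langle a_l,v_i\rangle$. One customer arrives for each class and lists the options in it.

The vector $v_i$ is nonzero modulo 2. The sets $\{z_l,z_l+v_i\}$ therefore split the portfolio of a plan $y$ into $k/R$ parts of size $R$. By (8), each part meets $R$ different classes if $y_j=\sigma_j$, and lies in one class otherwise. So the portfolio collects $k$ in the first case and $k/R$ in the second. In particular, the portfolio of $\sigma$ collects $Rk$ per round, at a price of $k$.

The holdings that Carol brings into step $j$ lie in the portfolio of a plan that is independent of $\sigma_j$. They collect at most $2k/R$ in expectation. Each new purchase adds at most one customer. Her expected income in a round is thus at most $2k$ plus her expected spending. This gives $(R-\alpha)/\beta\le2$. With one round and budget $k$, it bounds her expected income by $3k$, against $D=Rk$. □

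## 5 Extensions

We return to additive dividends.

### 5.1 Obtaining a Polynomial-Time Algorithm

Projecting onto $Q$ may be computationally hard. It is enough, however, to have an oracle that, given nonnegative weights, returns a portfolio with at least $1/\gamma$ of the maximum weight. We may assume $\gamma\le K$, since the best singleton achieves this.

The proof of Lemma 2.1 needs only that the projection lowers coordinates, ends in $[\delta,1]^V$, and does not increase $\Phi$ for any $s\in Q$. The following procedure has these properties.

First cap every coordinate at 1, which does not increase $\Phi$. Let $V'=\{e:x_e\ge2\delta\}$. Run multiplicative weights [AHK12] on $V'$ for $O(\gamma n^2\log n)$ rounds. In a round with distribution $\omega$, call the oracle with weights $v_e=\omega_e/x_e$ on $V'$ and 0 elsewhere. Note that $v\cdot x=1$. If the oracle returns $S$, charge a loss of $\delta/x_e$ to each $e\in S\cap V'$.

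Suppose that some call returns weight less than $1/(2\gamma)$. Then $v\cdot s<1/2$ for all $s\in Q$. Multiply each $x_e$ by $1-\theta v_e/c_e$, choosing $\theta$ so that the smallest multiplier is $1/2$. This changes $\Phi$ by at most $\theta(2v\cdot s-v\cdot x)\le0$, and all coordinates remain at least $\delta$. Then start over. Each such event halves a coordinate, so there are at most $2n\log n$ of them.

Suppose instead that every call returns weight at least $1/(2\gamma)$. The multiplicative weights guarantee says that the learner's total loss is at most $3/2$ times that of any one option, plus $2\ln n$. It follows that each $e\in V'$ lies in at least an $x_e/(4\gamma)$ fraction of the returned portfolios. Take one of these at random with probability $1/2$, and a random singleton otherwise. (If $V'$ is empty, the singleton suffices.) After thinning, we have a sample with marginals $x/(8\gamma)$.

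The analysis of Section 2 now needs two changes. In (1) and in the purchase rule, $\pi$ becomes $\pi/(8\gamma)$. Also, the bound on $\sum_ec_ex_e$ becomes $8\gamma Kc_{\min}$, so we require $N^J\ge8\gamma K$. Since $\binom{u+q}{q}^5\ge8K^2$, it suffices to use $5u$ and $5q$ in the definitions of $a$ and $b$. We have proved the following.

**Theorem 5.1** *Given $K$ and a $\gamma$-approximation oracle, for every $2\le q\le n$ there is an $(O(A(n,K,q)),O(\gamma q))$-competitive algorithm. The number of oracle calls and real-number operations at step $t$ is polynomial in $n$, $K$ and $\max_eg_t(e)/c_e$.*

### 5.2 The Case when Current Dividends are Hidden

Suppose that Carol must choose $S_t$ before seeing $g_t$, and that $g_t(e)\le c_e$ for all $t$ and $e$. She can copy either of our algorithms one step late. This loses at most one dividend per purchase, and hence at most the amount spent. Theorem 2.6 therefore survives with $\alpha$ and $c_0$ doubled, by running its algorithm with doubled prices. In Theorem 3.2, the income falls by at most $B$.

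The claim of Section 1.1 follows in the same way. Give each placement the price $2d$, and let it pay 1 when it is available. Carol copies the algorithm of Theorem 2.6 one step late. Each time she opens a placement, she loses at most one step to the delay and fewer than $d$ steps to a killed job. Her completed work is thus at least the simulated profit.

If the off-line scheduler averages at least $4\alpha d$ available steps per opening, then $G^*-\alpha C^*\ge G^*/2$. Carol's expected work is then at least $G^*/(2\beta)-2d/n$. Remark 2.7 supplies the stated values of $\alpha$ and $\beta$.

### 5.3 The Case when $D$ is Unknown

Theorem 2.6 needs no information about the dividends. For Theorem 3.2, suppose that the best affordable portfolio is known only to pay between 1 and $m$, where $m\ge2$. Carol can take $D$ to be a random power of two in this range and set $\epsilon=1/2$. Her expected income is then within a factor $O(\rho(n,k)\log m)$ of what that portfolio pays.
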